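# Sparse Learning with Sparse Memory for Smooth, Strongly Convex Stochastic Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for Stochastic Composite Optimization (SCO) can return a sparse or low-rank model at the optimal rate, but they rely on a dense iterate or a dense gradient average along the way. We show that this dense state is unnecessary. Consider convex $L$-smooth losses with gradients bounded by $G$, a $\lambda$-strongly convex risk, and any symmetric convex regularizer, such as the $\ell_1$ norm or the trace norm. Let $\kappa=L/\lambda$. Up to logarithmic factors, our one-pass algorithm stores $\kappa r$ real numbers when the optimum is an $r$-sparse vector, and $\kappa r(m+n)$ when it is an $m\times n$ matrix of rank $r$. It evaluates at most two gradients per example. Once the number $T$ of examples exceeds $\kappa^2r$ times logarithmic factors, its expected excess risk is the optimal $O(G^2/(\lambda T))$. No eigengap, strict complementarity or warm start is needed. Conversely, suppose that $\kappa$ exceeds a constant, $r\gtrsim\log T$, and $\kappa r$ is at most the dimension (the smaller side, for matrices). Then a first-order method with less than a constant fraction of $\kappa r$, respectively $\kappa r(m+n)$, bits of memory has worst-case error $\Omega(G^2/L)$, even with exact gradients.

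## Introduction

Sparse and low-rank models are commonly learned by solving

$$\min_{w}\ \phi(w)=F(w)+\Psi(w),\qquad F(w)=\mathbb E_z f(w,z),\tag{1}$$

from a stream of $T$ independent examples. Here $\Psi$ is a regularizer such as the $\ell_1$ norm or the trace norm. When $F$ is $\lambda$-strongly convex and the gradients have norm at most $G$, the best possible excess risk is of order $G^2/(\lambda T)$ (Agarwal et al. 2012; Rakhlin, Shamir, and Sridharan 2012).

Zhang et al. (2014) observed that methods with this rate often return dense solutions. Their remedy is a *sparse online-to-batch conversion*, which replaces an approximate solution $\bar w$ by

$$\widetilde w=\arg\min_w\ \langle\bar g,w\rangle+\frac L2\|w-\bar w\|^2+\Psi(w),\tag{2}$$

where $\bar g$ is an average of many stochastic gradients.

A main reason for wanting a sparse model is that a dense one is too large to store (Langford, Li, and Zhang 2009). Step (2) does not remove this obstacle, because $\bar g$ is dense. To learn a rank-one $m\times n$ matrix, it accumulates $mn$ numbers.

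Compressing $\bar g$ is not straightforward. In a composite problem the gradient at the optimum need not be small or sparse. The relevant coordinates may exceed the threshold in (2) by only $G/\sqrt T$, while many irrelevant ones lie just below it. The error guarantee of a standard sketch with $\ell$ counters is of order $G/\sqrt\ell$ and does not improve with $T$.

In this work we ask how much memory the optimal rate requires when the minimizer $w_*$ has $r$ nonzero entries or rank $r$. We prove two results.

* **An algorithm.** For smooth losses, symmetric convex regularizers and $T\ge\widetilde\Omega(\kappa^2r)$, one pass attains $O(G^2/(\lambda T))$ while storing $\widetilde O(\kappa)$ times as many numbers as are needed to write down $w_*$. The factors hidden by the tildes are logarithmic in $T$ and the dimension. The rate contains no such factors.
* **A lower bound.** The factor $\kappa$ is necessary for first-order methods, with memory counted in bits, when $r\gtrsim\log T$ and $\kappa r$ does not exceed the dimension. With less memory the worst-case error stays at $\Omega(G^2/L)$ for a number of steps exponential in $r$.

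The algorithm applies a rank-constrained conversion step $\widetilde O(\kappa)$ times, so each step receives about $N\approx T/\kappa$ examples. We show that such a step can be computed from the stream with error $\widetilde O(r\nu/(\lambda N))$, where $\nu$ is essentially the variance of the gradient in its noisiest direction. We then keep an accurate gradient average in the $\ell$ noisiest directions only, which reduces $\nu$ to about $G^2/\ell$. The choice $\ell\approx\kappa r$ gives the optimal rate.

## Related Work

We review three lines of work and indicate which tools we take from them.

### Sparse Online Learning

Truncated gradient (Langford, Li, and Zhang 2009), forward-backward splitting (Duchi and Singer 2009), dual averaging (Xiao 2010; Chen, Lin, and Peña 2012) and the conversion (2) all promote sparsity. Their guarantees do not bound memory in terms of the sparsity of $w_*$. The high-dimensional method of Agarwal, Negahban, and Wainwright (2012) keeps dense vectors.

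Tai et al. (2018) learn linear classifiers in a sketch whose size is polynomial in the inverse accuracy. Steinhardt and Duchi (2015) give memory–sample tradeoffs for sparse linear regression with coordinatewise bounded features, where $G^2$ grows with the dimension.

### Low-Rank Stochastic Optimization

Avron et al. (2012) and Zhang et al. (2015) use low-rank stochastic gradients for trace-norm problems. Their storage is governed by the rank of the iterates, which the convergence analysis does not tie to the rank of $w_*$. Garber (2020) obtains low-rank iterates from an eigengap and a warm start. Yurtsever et al. (2017) achieve optimal storage for deterministic problems by keeping a vector of linear measurements.

Our outer update is the weak proximal step of Allen-Zhu et al. (2017) and Garber and Kaplan (2019), who also combine it with variance reduction. Garber (2026) treats this step for general symmetric regularizers. These methods assume that the gradient or its mini-batch estimate is available to a low-rank decomposition routine. Our gradient correction is that of Johnson and Zhang (2013) and Frostig et al. (2015), restricted to a small subspace.

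To our knowledge, no earlier method attains the optimal rate for general smooth losses with memory controlled by the size of $w_*$ and only logarithmically by the accuracy.

### Streaming Algorithms and Memory Lower Bounds

We use the summaries of Misra and Gries (1982) and Ghashami et al. (2016), and the sample-and-hold scheme for signed updates of Cohen, Cormode, and Duffield (2012). For matrices we use the iteration of Oja and Karhunen (1985). It has been analyzed by Allen-Zhu and Li (2017), Huang, Niles-Weed, and Ward (2021), and Gu et al. (2026), among others. We need a particular weighted bound on its Ritz values and prove it in full. The proof borrows the graph coordinates of the first two analyses and the range-finder argument of Halko, Martinsson, and Tropp (2011).

Our memory model follows Woodworth and Srebro (2019) and Marsden et al. (2022), who study general convex optimization without sparsity. The factor $\kappa$ also appears as a sparsity overhead in offline optimization (Shalev-Shwartz, Srebro, and Zhang 2010; Axiotis and Sviridenko 2022). Lin, Mirrokni, and Woodruff (2026) give a conditional hardness result for that overhead. Our lower bound concerns memory and is unconditional.

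## Preliminary and Notation

We treat two cases together.

* In the *vector case*, $\mathcal E=\mathbb R^n$ and we put $m=1$. The numbers $\sigma_1(w)\ge\sigma_2(w)\ge\cdots$ are the sorted absolute values of the entries.
* In the *matrix case*, $\mathcal E=\mathbb R^{m\times n}$ with $m\ge n$, and the $\sigma_i(w)$ are the singular values.

Let $\operatorname{rk}(w)$ be the number of nonzero $\sigma_i(w)$, which we call the rank in both cases. An element of rank $r$ occupies $O(rm)$ numbers. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|w\|_{\rm op}=\sigma_1(w)$. Put

$$d=m+n,\qquad\Lambda=\lceil30\ln(dT)\rceil.$$

The letter $C$ denotes absolute constants.

We make the following assumptions.

**(A1)** $\Psi(w)=\psi(\sigma(w))$, where $\psi$ is closed, proper, convex, and invariant under permutations and sign changes. Constraints are included in $\Psi$, and $\mathcal W=\operatorname{dom}\Psi$.

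**(A2)** Each $f(\cdot,z)$ is convex and $L$-smooth on $\mathcal E$, and $\|\nabla f(w,z)\|\le G$ on $\mathcal W$. The risk $F$ is $\lambda$-strongly convex on $\mathcal W$, and $\kappa=L/\lambda\ge1$.

Under (A1), $\Psi$ is convex (Lewis 1995). Examples are the $\ell_1$ norm, the sorted $\ell_1$ norm and the trace norm, each restricted to a Euclidean ball, and the indicators of their unit balls.

Write $\varepsilon(w)=\phi(w)-\phi(w_*)$. Comparing $\nabla F$ at $w$ and $-w$ gives $\|w\|\le G/\lambda$ on $\mathcal W$. Since $0$ minimizes $\Psi$, it follows that $\varepsilon(0)\le G^2/\lambda$.

For a random $Z\in\mathcal E$ with $\xi=Z-\mathbb EZ$, define in the two cases

$$\nu(Z)=\max_i\mathbb E\xi_i^2,\qquad\text{respectively}\qquad\nu(Z)=\max\{\|\mathbb E\xi\xi^\top\|_{\rm op},\|\mathbb E\xi^\top\xi\|_{\rm op}\}.$$

Then $\nu(Z)\le\mathbb E\|Z\|^2$ and $\nu(Z+Z')\le2\nu(Z)+2\nu(Z')$.

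A *block* $\mathcal S$ is a coordinate subspace in the vector case. In the matrix case it is the set of matrices with columns in a subspace $\mathcal U$ and rows in a subspace $\mathcal V$. Its orthogonal projection is $\Pi_{\mathcal S}$. The number $\sigma_i(\Pi_{\mathcal S}H)$ is nondecreasing in $\mathcal S$ and is at most $\sigma_i(H)$.

For each example, an algorithm chooses at most two points and has read-only access to the gradients there. The example is then discarded. Our upper bounds count all numbers held by the algorithm, in exact arithmetic. We assume that the proximal map of $\psi$ restricted to $2r$ coordinates is available.

## The Proposed Low-Memory Scheme for Sparse Learning

The scheme has two parts. A screening procedure finds a small block that captures the leading part of the mean of a stream. The learning algorithm then performs its conversion steps inside such blocks. All proofs are in the appendix.

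### Screening Based on a Stream

Algorithm 1 gives the procedure. In the vector case it searches for a level that separates the largest coordinates from the others. In the matrix case it runs Oja's iteration with all dyadic step sizes at once.

---

**Algorithm 1** Screening

**Input:** an i.i.d. stream $Z_1,Z_2,\dots$ with $\|Z_t\|\le B$, and integers $p\le\ell\le N$ with $N$ even. If $p\ge n$, return $\mathcal E$.

*Vector case.* Let $\delta_0=\Lambda^2B/\sqrt{\ell N}$.

1. A *test at level $b$* reads $N$ fresh samples. It has a counter $c_j$, initially zero, for each of the $2n$ signed coordinates $Z^j=\pm[Z]_i$. Only positive counters are stored.
2. For each sample, let $X_j=Z^j-b$. First replace each positive counter by $(c_j+X_j)_+$. Then replace each counter that was zero before this sample by $(X_j-\chi)_+$. Each $\chi$ is a fresh exponential variable of mean $N\delta_0/\Lambda$.
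3. The test stops with an *overflow* if $9\ell\Lambda$ counters become positive. Whether or not it overflows, it reports the coordinates of its positive counters.
4. Bisect over the levels $0,\delta_0,\dots,\lceil B/\delta_0\rceil\delta_0$. Without testing them, treat the lowest as overflowing and the highest as not. Stop at adjacent levels $b$ (overflow) and $b+\delta_0$ (no overflow). Let $\mathcal S$ be spanned by the coordinates reported at these two levels.

*Matrix case.* Let $\widetilde Z_t=\begin{pmatrix}0&Z_t\\Z_t^\top&0\end{pmatrix}$, and let $\Omega\in\mathbb R^{d\times p}$ be standard Gaussian.

1. For each $\eta\in\{2^{-k}/B:1\le k\le\lceil\log_2N\rceil\}$, maintain an orthonormal basis of $\mathcal Q_t=(I+\eta\widetilde Z_t)\mathcal Q_{t-1}$, where $\mathcal Q_0=\operatorname{range}\Omega$.
2. Stop at a uniformly random $t\in\{N/2,\dots,N-1\}$. Let $\mathcal U$ and $\mathcal V$ be spanned by the first $m$ and the last $n$ coordinates, respectively, of all the basis vectors. Let $\mathcal S$ be the corresponding block.

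**Return** $\mathcal S$, enlarged if necessary so that it contains an element of rank $p$.

---

**Theorem 1.** *Let $p\le\ell\le N\le T$ and $H=\mathbb EZ_t$, and put*

$$\delta=\Lambda^2\sqrt{\frac{\nu(Z_t)+B^2/\ell}{N}}.$$

*Algorithm 1 reads at most $N\Lambda$ samples and stores $O(\ell m\Lambda)$ numbers. With $h_i=\sigma_i(H)$ and $\theta_i=\sigma_i(\Pi_{\mathcal S}H)$,*

$$\mathbb E\sum_{i=1}^p(h_i-h_{p+1}+\delta)(h_i-\theta_i)\le Cp\delta^2.\tag{3}$$

No gap is assumed in Theorem 1, and the algorithm does not know $\nu(Z_t)$. On average, values close to $h_{p+1}$ are recovered to accuracy $\delta$. Values that exceed $h_{p+1}$ by $x$ are recovered to accuracy $\delta^2/x$. This weighting is what leads to a $1/T$ rate.

### Sparse Learning Based on Screening

Each epoch of Algorithm 2 starts by finding the noisiest directions at an anchor point $u$. It reads $N$ independent differences $D=\nabla f(u,z)-\nabla f(u,z')$ and builds an orthogonal projection $\mathcal H$ on $\mathcal E$.

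* In the vector case, feed the squared entries of the differences to a Misra–Gries summary with $\ell$ counters. The projection $\mathcal H$ keeps the coordinates in the summary.
* In the matrix case, feed the columns and the rows to two Frequent Directions sketches of size $\ell$. If $P_1,P_2$ project onto their spans, put $\mathcal HX=X-(I-P_1)X(I-P_2)$.

In both cases $\mathcal HX$ occupies $O(\ell m)$ numbers.

---

**Algorithm 2** Sparse Learning with Sparse Memory

**Input:** $G,\lambda,L,r,T$. Set $\gamma=1/(16\kappa)$, $K=\lceil32\kappa\rceil$, $J=\lfloor\log_2T\rfloor-2$, $\ell=\lceil\kappa r\Lambda^6\rceil$, $N=2\lfloor T/(8K\Lambda^2)\rfloor$ and $w=0$. Every step uses fresh examples.

**For** $j=1,\dots,J$:

1. Set $u=w$ and build $\mathcal H$ at $u$.
2. Let $\bar g$ be the average of $\mathcal H\nabla f(u,z)$ over $2^j$ examples. Define
$$g(w,z)=\nabla f(w,z)-\mathcal H\nabla f(u,z)+\bar g.$$
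3. **Repeat** $K$ times:
   * Obtain $\mathcal S$ from Algorithm 1 with $Z=\frac\lambda2w-g(w,z)$, $p=3r$ and $B=4G$.
   * Let $\hat g$ be the average of $g(w,z)$ over $N$ examples, storing only $\Pi_{\mathcal S}\hat g$.
   * Compute
   $$v=\mathop{\arg\min}_{v\in\mathcal S,\ \operatorname{rk}(v)\le2r}\ \langle\hat g,v\rangle+\frac\lambda8\|v-w\|^2+\Psi(v).\tag{4}$$
   * Update $w\leftarrow(1-\gamma)w+\gamma v$.

**Return** $\widetilde w=w$.

---

Problem (4) is easy. By von Neumann's trace inequality, or rearrangement for vectors, it suffices to keep the leading $2r$ components of $\Pi_{\mathcal S}(\lambda w/4-\hat g)$ and solve a convex proximal problem in $2r$ variables.

**Theorem 2.** *Assume (A1) and (A2). There is an absolute constant $C_0$ such that the following holds whenever $r\ge1$ and $T\ge C_0\kappa^2r\Lambda^9$. Algorithm 2 makes one pass over at most $T$ examples and stores $O(\kappa rm\Lambda^7)$ numbers. Every iterate has rank at most $66\kappa r\log_2T$, and*

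$$\mathbb E\,\varepsilon(\widetilde w)\le\frac{CG^2}{\lambda T}+2\min_{\operatorname{rk}(w^\circ)\le r}\varepsilon(w^\circ).$$

*In particular, if $\operatorname{rk}(w_*)\le r$, the expected excess risk is $O(G^2/(\lambda T))$.*

In Theorem 2, $r$ acts as a memory budget, and the optimum need not be exactly sparse. The bounds do not depend on the strength of the regularizer, on the smallest nonzero $\sigma_i(w_*)$, or on a complementarity margin. The required sample size depends only logarithmically on the dimension.

## A Lower Bound on the Memory

An *$M$-bit first-order method* has a state in $\{0,1\}^M$ and free access to the time index and a random seed. At each of $T$ steps it chooses two points from this information and receives the loss values and gradients there. It then computes its next state without any restriction. Its output is determined by the final state and the seed. Neither the queries nor the output have to be sparse.

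**Theorem 3.** *Let $q,r$ be integers with*

$$1\le q\le\kappa/145,\qquad qr\le n,\qquad r\ge512\ln(12T).$$

*For every $M$-bit first-order method with $M\le qrm/8$, there is a noiseless problem satisfying (A1), (A2) and $\operatorname{rk}(w_*)\le r$ on which*

$$\mathbb E\,\varepsilon(\widetilde w)\ge\frac{G^2}{5000\,\lambda q}.$$

*Its regularizer is the indicator of a Euclidean ball.*

Taking $q=\lfloor\kappa/145\rfloor$ exhibits a threshold in the range where both theorems apply. With a small constant times $\kappa rm$ bits, the error is $\Omega(G^2/L)$. With $\widetilde O(\kappa rm)$ numbers, it is $O(G^2/(\lambda T))$. The two sizes agree up to logarithmic factors under the convention that a number occupies polylogarithmically many bits. We do not give a finite-precision analysis of Algorithm 2.

Zhang et al. (2014) ask about strongly convex losses that are not smooth. If no bound on $L$ is imposed, $q$ is limited only by $n/r$. For $512\ln(12T)\le r\le n$ and large $T$, the optimal rate then requires $\Omega(m\min\{rT,n\})$ bits. Thus smoothness is needed for a memory bound like that of Theorem 2.

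## Conclusions

For smooth, strongly convex SCO with a symmetric regularizer and $T\ge\widetilde\Omega(\kappa^2r)$, the whole learning process fits in $\widetilde O(\kappa)$ times the space of the solution, at the optimal rate. The factor $\kappa$ is necessary for first-order methods in the range of Theorem 3.

The results are theoretical, and we have not optimized the logarithms. It remains open whether the condition on $T$ can be removed, and whether the factor $\kappa$ is needed when $r\ll\log T$.

## Appendix

### Tools

"With high probability" means with failure probability $O((dT)^{-10})$. Since $e^{-\Lambda}\le(dT)^{-30}$, all union bounds below are affordable. We use four known facts.

**(F1)** (Tropp 2011.) Let $X_t$ be $d_1\times d_2$ martingale differences with $\|X_t\|_{\rm op}\le R$. Suppose that $\sum_t\mathbb E_{t-1}X_tX_t^\top$ and $\sum_t\mathbb E_{t-1}X_t^\top X_t$ have operator norm at most $\sigma^2$. Then

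$$\Pr\Big(\Big\|\sum_tX_t\Big\|_{\rm op}\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2\sigma^2+2Rx/3}\Big).$$

**(F2)** (Tropp 2012.) Take $N$ i.i.d. positive semidefinite $k\times k$ matrices with mean $I$ and operator norm at most $R$. Their average is $\succeq I/2$ except with probability $ke^{-N/(8R)}$.

**(F3)** (Pinelis 1994.) A sum of $k$ independent centered vectors of norm at most $R$ has norm at least $x$ with probability at most $2e^{-x^2/(2kR^2)}$.

**(F4)** (Ghashami et al. 2016; Misra and Gries 1982.) Frequent Directions reads vectors $x_t\in\mathbb R^k$ once and stores $O(\ell k)$ numbers. Its span has dimension at most $\ell$, and every unit vector $y$ orthogonal to it satisfies $\sum_t\langle x_t,y\rangle^2\le\sum_t\|x_t\|^2/\ell$. When all $x_t$ are multiples of coordinate vectors, Misra–Gries gives a coordinate subspace with the same property using $O(\ell)$ numbers.

In the setting of Theorem 1, write $\nu=\nu(Z_t)$. We have $N\delta\ge\Lambda^2\max\{\sqrt{N\nu},B\}$. Hence (F1), with vectors viewed as diagonal matrices, gives

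$$\Big\|\frac1N\sum_{t\le N}Z_t-H\Big\|_{\rm op}\le\delta\quad\text{with high probability.}\tag{5}$$

Also $\delta\ge B/T$, and each term in (3) is at most $(B+\delta)B$. Failure events therefore contribute $O(p\delta^2)$ to (3).

The sample and memory bounds in Theorem 1 follow directly from the algorithm. We prove (3), assuming $p<n$ since otherwise $\mathcal S=\mathcal E$.

### Proof of Theorem 1: Vector Case

Consider a test at level $b$, continued without the overflow rule. Put $W_{0,j}=0$ and $W_{t,j}=(W_{t-1,j}+X_{t,j})_+$.

Given the stream, the counters are independent, and $c_{t,j}$ has the law of $(W_{t,j}-\chi)_+$. This follows by induction. The step is immediate if $X_{t,j}\le0$ or $\chi<W_{t-1,j}$. Otherwise, $\chi-W_{t-1,j}$ is again exponential by memorylessness. Therefore

$$\Pr(c_{t,j}>0\mid\text{stream})=1-\exp\big(-\Lambda W_{t,j}/(N\delta_0)\big).\tag{6}$$

*Large means are found.* If $\mathbb EZ^j\ge b+2\delta$, then (5) gives $W_{N,j}\ge\sum_tX_{t,j}\ge N\delta\ge N\delta_0$. By (6), with high probability a test that does not overflow reports all such coordinates.

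*Small means occupy few counters.* Call $j$ low if $\mathbb EZ^j\le b-\delta_0$. Fix $t$ and number the samples backwards from time $t$. For an interval $I\subseteq[1,t]$, let $S_I$ be the sum of the centered samples in $I$. If $j$ is low and belongs to coordinate $i$, then

$$W_{t,j}\le\max_{1\le k\le t}\big(|[S_{[1,k]}]_i|-k\delta_0\big)_+\le\max_{1\le k\le t}\frac{[S_{[1,k]}]_i^2}{4k\delta_0}\le\frac\Lambda{4\delta_0}\sum_{I\ \rm dyadic}\frac{[S_I]_i^2}{\max I}.$$

The last step splits $[1,k]$ into at most $\Lambda$ dyadic intervals and applies Cauchy–Schwarz.

By (F3), with high probability $\|S_I\|^2\le8|I|B^2\Lambda$ for all $t$ and $I$. Moreover,

$$\sum_{I\ \rm dyadic}\frac{|I|}{\max I}\le(1+\log_2N)(1+\ln N)\le\Lambda^2.$$

Thus $\sum_{j\ \rm low}W_{t,j}\le4\Lambda^4B^2/\delta_0$. By (6), the conditional expected number of positive low counters is at most $4\Lambda^5B^2/(N\delta_0^2)=4\ell\Lambda$.

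Chernoff's bound shows that, with high probability, this number stays below $8\ell\Lambda$ at all times. An overflowing test therefore holds more than $\ell\Lambda\ge p$ signed coordinates of mean greater than $b-\delta_0$.

*Conclusion.* Suppose that these events hold for all tests, and let $b$ be the final lower level. Then

$$h_{p+1}\ge\theta_{p+1}\ge b-\delta.$$

This is trivial if $b\le\delta_0$. Otherwise the signed coordinates just found have positive means, so they belong to distinct coordinates.

Also, $\mathcal S$ contains every coordinate with $|[H]_i|\ge b+3\delta$. There is no such coordinate if the upper level is the untested highest one.

Hence, for each $i\le p$, either $\theta_i=h_i$, or both $h_i-\theta_i$ and $h_i-h_{p+1}$ are at most $4\delta$. The sum in (3) is at most $20p\delta^2$. ∎

### Proof of Theorem 1: Matrix Case

Work in an eigenbasis of $\widetilde H=\mathbb E\widetilde Z_t$. Denote its eigenvalues by $h_1\ge\dots\ge h_d$, which agrees with the earlier notation for $i\le p+1$. The noise $\xi_t=\widetilde Z_t-\widetilde H$ satisfies $\|\xi_t\|_{\rm op}\le2B$ and $\|\mathbb E\xi_t^2\|_{\rm op}=\nu$.

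For an orthogonal projector $P$ of rank $j$,

$$\sum_{i\le j}h_i-\operatorname{tr}(P\widetilde H)=\sum_{i\le j}(h_i-h_j)(1-P_{ii})+\sum_{k>j}(h_j-h_k)P_{kk}.\tag{7}$$

Let $\operatorname{def}_j(\mathcal Q)\in[0,2jB]$ be the minimum of (7) over projectors with range in $\mathcal Q$. Each subspace $\mathcal Q$ computed at the stopping time lies in $\mathcal U\oplus\mathcal V$. Ky Fan's principle therefore gives

$$\sum_{i\le j}(h_i-\theta_i)\le\operatorname{def}_j(\mathcal Q)\qquad(j\le p).\tag{8}$$

For a step size $\eta$, put

$$s_i=1+\eta h_i,\qquad D=\operatorname{diag}(s_i),\qquad S_t=D+\eta\xi_t,\qquad\Phi_t=S_t\cdots S_1.$$

Then $\mathcal Q_t=\operatorname{range}(\Phi_t\Omega)$.

**Lemma 1.** *Suppose that $\eta B\le c/\Lambda$ and $N\eta^2\nu\le c/\Lambda$ for a sufficiently small absolute constant $c$. Fix $j\le p$. Let $\mathcal G_0$ be the span of the first $j$ eigenvectors, and let $\mathcal G_t=\Phi_t\mathcal G_0$. With high probability, for all $t\le N$,*

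$$\|\Phi_tu\|\ge e^{-\Lambda}s_j^t\|u\|\quad(u\in\mathcal G_0),\qquad\sigma_{j+1}(\Phi_t)\le e^\Lambda s_{j+1}^t.\tag{9}$$

*Moreover,*

$$\frac1N\sum_{t<N}\mathbb E\operatorname{def}_j(\mathcal G_t)\le Cj(\eta\nu+B/T^4).\tag{10}$$

*Proof.* Conditionally on the past, call a random matrix $X$ *small* if $\|X\|_{\rm op}\le C\eta B$ and the matrices $\mathbb EX$, $\mathbb EXX^\top$ and $\mathbb EX^\top X$ have operator norm at most $C\eta^2\nu$.

The matrix $\eta\xi_t$ is small. Smallness is preserved by addition and by multiplication with matrices of bounded operator norm that are determined by the past. If $X,X'$ are small and $A$ is any random matrix of bounded operator norm, then $XAX'$ is small. Its second moments are controlled by those of $X$ and $X'$. Its mean is controlled because, for unit vectors $x,y$,

$$|\mathbb E\,x^\top XAX'y|\le C\big(\mathbb E\|X^\top x\|^2\,\mathbb E\|X'y\|^2\big)^{1/2}\le C\eta^2\nu.$$

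Split the coordinates into the first $j$ and the rest, so that $D=\operatorname{diag}(D_1,D_2)$. Write

$$\Phi_t\binom I0=\binom I{Y_t}A_t,\qquad R_t=(-Y_t,\ I)\,\Phi_t.$$

Then $Y_0=0$, $A_0=I$ and $R_0=(0,I)$. In terms of the blocks of $\xi_t$,

$$\begin{aligned}
A_t&=M_tA_{t-1},\qquad M_t=D_1+\eta(\xi_{11}+\xi_{12}Y_{t-1}),\\
Y_t&=\big(D_2Y_{t-1}+\eta(\xi_{21}+\xi_{22}Y_{t-1})\big)M_t^{-1},\\
R_t&=M_t'R_{t-1},\qquad M_t'=D_2+\eta(\xi_{22}-Y_t\xi_{12}).
\end{aligned}$$

Modify the process by setting all later noise to zero once $\|Y_t\|_{\rm op}>1$. In the modified process $X=M_t-D_1$ is small, so $\|M_t^{-1}\|_{\rm op}\le2$. Also,

$$M_t^{-1}=D_1^{-1}-D_1^{-1}XD_1^{-1}+D_1^{-1}XM_t^{-1}XD_1^{-1}.$$

Let $\mathcal TY=D_2YD_1^{-1}$. The rules above show in turn that the following matrices are small:

$$M_t^{-1}-D_1^{-1},\qquad\Delta_t=Y_t-\mathcal TY_{t-1},\qquad M_t'-D_2.$$

We have $Y_t=\sum_{k\le t}\mathcal T^{t-k}\Delta_k$. The map $\mathcal T$ multiplies on the left and right by the contractions $D_2/s_j$ and $s_jD_1^{-1}$. The conditional means in this sum therefore total at most $CN\eta^2\nu\le1/2$ in operator norm. By (F1), the remaining martingale exceeds $1/2$ with probability at most $de^{-\Lambda}$ when $c$ is small. Thus the modified and original processes agree with high probability.

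Smallness also gives

$$\mathbb E_{t-1}M_t^{-1}M_t^{-\top}\preceq(s_j^{-2}+C\eta^2\nu)I,\qquad\mathbb E_{t-1}M_t'^\top M_t'\preceq(s_{j+1}^2+C\eta^2\nu)I.$$

Consequently $\mathbb E\|A_t^{-1}\|^2\le2ds_j^{-2t}$ and $\mathbb E\|R_t\|^2\le2ds_{j+1}^{2t}$. Markov's inequality proves (9), because $\Phi_t-\binom0{R_t}$ has rank $j$.

For (10), expand the square. Since $Y_t$ has $j$ columns,

$$\mathbb E\|Y_t\|^2\le\mathbb E\|\mathcal TY_{t-1}\|^2+Cj\eta^2\nu.$$

The projector $P$ onto the range of $\binom IY$ satisfies $I-P_{11}\preceq Y^\top Y$ and $P_{22}\preceq YY^\top$. By (7),

$$\|Y\|^2-\|\mathcal TY\|^2=\sum_{i\le j<k}\Big(1-\frac{s_k^2}{s_i^2}\Big)Y_{ki}^2\ge\frac\eta2\sum_{i\le j<k}(h_i-h_k)Y_{ki}^2\ge\frac\eta2\operatorname{def}_j\Big(\operatorname{range}\binom IY\Big).$$

Telescoping proves (10) for the modified process. The term $CjB/T^4$ covers the event that the two processes differ. ∎

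We now choose the step sizes. Let $V=\nu+B^2/\ell$ and $\delta_1=C_1\delta$, where $C_1$ is a large absolute constant. If $\delta_1>B$, then (3) is trivial.

For $x\in[\delta_1,B]$, the grid contains a step size $\eta(x)$ with

$$\frac{20\Lambda}{Nx}\le\eta(x)\le\frac{40\Lambda}{Nx}.$$

Since $NV\ge B^2$, every step size in this interval satisfies $\eta B\le40/(C_1\Lambda)$ and $N\eta^2\nu\le1600/(C_1\Lambda)^2$. So Lemma 1 applies.

Let $O_t$ contain the leading $p$ right singular vectors of $\Phi_t$. The matrix $O_t^\top\Omega$ is standard Gaussian, because $\Omega$ is independent of $\Phi_t$. With high probability,

$$\|\Omega\|_{\rm op}\le e^\Lambda,\qquad\|(O_t^\top\Omega)^{-1}\|_{\rm op}\le e^\Lambda\qquad(t\le N).\tag{11}$$

For the second bound, note that the norm of each row of the inverse is the reciprocal of the absolute value of a standard normal variable.

*Separated values.* Suppose that $h_j-h_{p+1}\ge x\ge\delta_1$, and take $\eta=\eta(x)$ and $t\ge N/2$. Let $y=\Phi_tu$ be a unit vector of $\mathcal G_t$. The vector

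$$u'=u-\Omega(O_t^\top\Omega)^{-1}O_t^\top u$$

satisfies $O_t^\top u'=0$ and $y-\Phi_tu'\in\mathcal Q_t$. Applying (9) for the indices $j$ and $p$, together with (11), gives

$$\operatorname{dist}(y,\mathcal Q_t)\le\sigma_{p+1}(\Phi_t)\|u'\|\le2e^{4\Lambda}(s_{p+1}/s_j)^t\le2e^{4\Lambda-N\eta x/4}\le2e^{-\Lambda}.$$

Thus $\mathcal Q_t$ contains a $j$-dimensional subspace whose projector is within $2e^{-\Lambda}$ of the projector onto $\mathcal G_t$. Hence $\operatorname{def}_j(\mathcal Q_t)\le\operatorname{def}_j(\mathcal G_t)+4jBe^{-\Lambda}$. Averaging over the stopping time, (8) and (10) yield

$$\mathbb E\sum_{i\le j}(h_i-\theta_i)\le\frac{Cp\Lambda V}{Nx}.\tag{12}$$

*All values.* Take $\eta=\eta(\delta_1)$. Let $Q_t$ be an orthonormal basis of $\mathcal Q_t$, and put $\omega_t=\log\det(\Omega^\top\Phi_t^\top\Phi_t\Omega)$. Then $\omega_{t+1}-\omega_t=\log\det(Q_t^\top S_{t+1}^2Q_t)$. By concavity,

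$$\mathbb E_t(\omega_{t+1}-\omega_t)\le\log\det(Q_t^\top D^2Q_t)+Cp\eta^2\nu.$$

The eigenvalues $\rho_i$ of $Q_t^\top D^2Q_t$ satisfy $\rho_i\le s_i^2\le2$. Identity (7) for $D^2$, with $|s_i^2-s_k^2|\ge\eta|h_i-h_k|$, gives

$$\sum_{i\le p}\log\frac{s_i^2}{\rho_i}\ge\frac12\sum_{i\le p}(s_i^2-\rho_i)\ge\frac\eta2\operatorname{def}_p(\mathcal Q_t).$$

Summing over time,

$$\frac\eta2\sum_{t<N}\mathbb E\operatorname{def}_p(\mathcal Q_t)\le\mathbb E\Big[N\sum_{i\le p}\log s_i^2-\omega_N+\omega_0\Big]+CNp\eta^2\nu.$$

With high probability, (9) gives $\sigma_i(\Phi_N)\ge e^{-\Lambda}s_i^N$ for all $i\le p$. Together with (11),

$$\omega_N\ge2\sum_{i\le p}\log\sigma_i(\Phi_N)+2\log|\det O_N^\top\Omega|\ge N\sum_{i\le p}\log s_i^2-4p\Lambda,\qquad\omega_0\le2p\Lambda.$$

The bracket is always at most $CNp$, so its expectation is at most $Cp\Lambda$. By (8),

$$\mathbb E\sum_{i\le p}(h_i-\theta_i)\le Cp\Big(\frac\Lambda{N\eta}+\eta\nu\Big)\le Cp\delta.\tag{13}$$

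*Conclusion.* By (13), the indices with $h_i-h_{p+1}<\delta_1$ contribute at most $Cp\delta^2$ to (3). Divide the others into at most $\Lambda$ groups according to $h_i-h_{p+1}\in[x,2x)$, where $x=2^k\delta_1$. By (12), each group contributes at most $Cp\Lambda V/N$. Their total is at most $Cp\delta^2$. ∎

### Proof of Theorem 2

For large $C_0$, the parameters satisfy $N\ge T/(C\kappa\Lambda^2)$ and $N\ge40\ell\Lambda$.

Step 2 uses at most $2^{J+1}\le T/2$ examples in total. The other steps use at most $J(2N+KN(\Lambda+1))\le T/2$. Every iterate lies in $\mathcal W$ and is a combination of at most $KJ$ elements of rank at most $2r$. This gives the rank bound.

We store $w$ and $u$ in sparse or factored form. Together with $\mathcal H$, $\bar g$, the state of Algorithm 1 and $\Pi_{\mathcal S}\hat g$, they occupy $O(\ell m\Lambda)$ numbers. Entries of $g(w,z)$ are computed on demand.

The error bound rests on two lemmas.

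**Lemma 2.** *Let $\nu_u=\nu((I-\mathcal H)\nabla f(u,z))$, computed with $u$ and $\mathcal H$ fixed. Then $\mathbb E\nu_u\le CG^2/\ell$, and for $w\in\mathcal W$,*

$$\nu(g(w,z))\le2\nu_u+8L\big(\varepsilon(w)+\varepsilon(u)\big).$$

*Proof.* Condition on $u$. Let $\Sigma=\mathbb EDD^\top$ for the gradient differences $D$, let $\widehat\Sigma$ be its empirical version, and put $\alpha=G^2/\ell$. Apply (F2) to

$$(\Sigma+\alpha I)^{-1/2}(DD^\top+\alpha I)(\Sigma+\alpha I)^{-1/2},$$

whose operator norm is at most $5\ell$. With high probability, $\Sigma\preceq2\widehat\Sigma+\alpha I$.

By (F4), $(I-P_1)\widehat\Sigma(I-P_1)\preceq4\alpha I$. Hence $(I-P_1)\Sigma(I-P_1)\preceq9\alpha I$. The same argument applies to rows, and to vectors viewed as diagonal matrices. Since $\Sigma$ is twice the corresponding second moment of the centered gradient, $\nu_u\le9\alpha$ with high probability. Always $\nu_u\le G^2$, which proves the first claim.

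Convexity and smoothness of the losses, with $-\nabla F(w_*)\in\partial\Psi(w_*)$, give

$$\mathbb E\|\nabla f(w,z)-\nabla f(w_*,z)\|^2\le2L\big(F(w)-F(w_*)-\langle\nabla F(w_*),w-w_*\rangle\big)\le2L\varepsilon(w).$$

The second claim now follows from

$$g(w,z)=(I-\mathcal H)\nabla f(u,z)+\big(\nabla f(w,z)-\nabla f(u,z)\big)+\bar g.\qquad∎$$

Next, condition on everything before one inner step. Put

$$\zeta=\bar g-\mathcal H\nabla F(u),\qquad g_w=\mathbb E_zg(w,z)=\nabla F(w)+\zeta.$$

Let $\delta$ be as in Theorem 1 for this step, and define

$$\mathcal L_\mu(v;g)=\langle g,v-w\rangle+\frac\mu2\|v-w\|^2+\Psi(v).$$

**Lemma 3.** *For every $w^\circ\in\mathcal W$ of rank at most $r$, the solution $v$ of (4) satisfies*

$$\mathbb E\,\mathcal L_{\lambda/16}(v;\nabla F(w))\le\mathcal L_\lambda(w^\circ;\nabla F(w))+\frac{9\|\zeta\|^2+Cr\delta^2}\lambda.$$

*Proof.* We first construct $v^\circ\in\mathcal S$ of rank at most $2r$ such that

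$$\mathbb E\,\mathcal L_{\lambda/2}(v^\circ;g_w)\le\mathcal L_{\lambda/2}(w^\circ;g_w)+Cr\delta^2/\lambda.\tag{14}$$

If $p\ge n$, take $v^\circ=w^\circ$. Otherwise let $H=\lambda w/2-g_w$. Up to an additive constant,

$$\mathcal L_{\lambda/2}(v;g_w)=\tfrac\lambda4\|v\|^2-\langle H,v\rangle+\Psi(v).$$

Let $a_1,\dots,a_{2r}\in\mathcal S$ be the leading unit components of $\Pi_{\mathcal S}H$. They are signed coordinate vectors or outer products of singular vectors, and $\langle H,a_i\rangle=\theta_i$.

For $2r<k\le3r$ we have $\theta_{2r}\ge h_{p+1}-(h_k-\theta_k)$. Averaging over $k$ and using (3) gives

$$\mathbb E\theta_{2r}\ge h_{p+1}-C_2\delta$$

for an absolute constant $C_2$.

Put $x_i=\sigma_i(w^\circ)$. Call $i\le r$ *split* if $\lambda x_i\ge8(h_i-h_{p+1}+C_2\delta)$. This condition does not depend on $\mathcal S$. Define

$$v^\circ=\sum_{i\text{ not split}}x_ia_i+\sum_{i\text{ split}}\frac{x_i}2(a_i+a_{r+i}).$$

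Its coefficient vector is the average of two permutations of $\sigma(w^\circ)$, so $\Psi(v^\circ)\le\Psi(w^\circ)$. Also $\langle H,w^\circ\rangle\le\sum_ix_ih_i$. It follows that

$$\mathcal L_{\lambda/2}(v^\circ;g_w)-\mathcal L_{\lambda/2}(w^\circ;g_w)\le\sum_{i\text{ not split}}x_i(h_i-\theta_i)+\sum_{i\text{ split}}\Big(x_i(h_i-\theta_{2r})-\frac{\lambda x_i^2}8\Big).$$

Each split term has nonpositive expectation. By (3), the other terms have total expectation at most $Cr\delta^2/\lambda$. This proves (14).

Let $\Delta=\|\hat g-g_w\|_{\rm op}$. By (5) and $\Delta\le2B$, we have $\mathbb E\Delta^2\le C\delta^2$. Since $v$ solves (4) and $\operatorname{rk}(v^\circ-v)\le4r$,

$$\mathcal L_{\lambda/4}(v;g_w)\le\mathcal L_{\lambda/4}(v^\circ;g_w)+2\sqrt r\,\Delta\big(\|v^\circ-w\|+\|v-w\|\big).$$

Young's inequality then gives

$$\mathcal L_{\lambda/8}(v;g_w)\le\mathcal L_{\lambda/2}(v^\circ;g_w)+24r\Delta^2/\lambda.$$

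It also gives

$$\begin{aligned}
\mathcal L_{\lambda/16}(v;\nabla F(w))&\le\mathcal L_{\lambda/8}(v;g_w)+8\|\zeta\|^2/\lambda,\\
\mathcal L_{\lambda/2}(w^\circ;g_w)&\le\mathcal L_\lambda(w^\circ;\nabla F(w))+\|\zeta\|^2/\lambda.
\end{aligned}$$

Combining these three inequalities with (14) proves the lemma. ∎

Let $w^+=(1-\gamma)w+\gamma v$. Since $L\gamma=\lambda/16$, smoothness of $F$ and convexity of $\Psi$ give

$$\phi(w^+)\le F(w)+(1-\gamma)\Psi(w)+\gamma\,\mathcal L_{\lambda/16}(v;\nabla F(w)).$$

Strong convexity gives $\mathcal L_\lambda(w^\circ;\nabla F(w))\le\phi(w^\circ)-F(w)$. Taking full expectations in Lemma 3,

$$\mathbb E\varepsilon(w^+)\le(1-\gamma)\mathbb E\varepsilon(w)+\gamma\Big(\varepsilon(w^\circ)+\frac{9\mathbb E\|\zeta\|^2+Cr\,\mathbb E\delta^2}\lambda\Big).$$

In epoch $j$ we have $\mathbb E\|\zeta\|^2\le G^2/2^j$. Lemma 2 gives

$$\frac{Cr\,\mathbb E\delta^2}\lambda\le\frac{Cr\Lambda^4G^2}{\lambda\ell N}+\frac{C\kappa r\Lambda^4}N\,\mathbb E[\varepsilon(w)+\varepsilon(u)]\le\frac{CG^2}{\lambda T}+\frac1{20}\,\mathbb E[\varepsilon(w)+\varepsilon(u)]$$

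when $C_0$ is large. With $b_j=\varepsilon(w^\circ)+CG^2/(\lambda2^j)$, we obtain

$$\mathbb E\varepsilon(w^+)\le\Big(1-\frac{19\gamma}{20}\Big)\mathbb E\varepsilon(w)+\gamma\Big(b_j+\frac{\mathbb E\varepsilon(u)}{20}\Big).$$

Let $\varepsilon_j$ be the expected excess risk after epoch $j$. Since $K\gamma\ge2$,

$$\varepsilon_j\le\Big(e^{-1.9}+\frac1{19}\Big)\varepsilon_{j-1}+\frac{20}{19}b_j\le\frac{\varepsilon_{j-1}}4+\frac{20}{19}b_j.$$

Finally, $\varepsilon_0\le G^2/\lambda$ and $2^J\ge T/8$. Summing the geometric series gives $\varepsilon_J\le2\varepsilon(w^\circ)+CG^2/(\lambda T)$. ∎

### Proof of Theorem 3

View a vector as a matrix with one row. Let $k=qr$, and let $y\in\mathbb R^{m\times k}$ denote the first $k$ columns of $w$. Write $\|y\|_{2,1}$ for the sum of the column norms and $\|y\|_{2,\infty}$ for their maximum. Set

$$\Gamma=\frac G2,\quad L_0=144\lambda q,\quad\rho=\frac{8\Gamma}{L_0},\quad\alpha=\frac\rho{\sqrt k},\quad\Delta=\frac{\rho\Gamma}{16}=\frac98\lambda q\rho^2.$$

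The minimizer will be hidden from all queries that stay far from a random dense point $y_0$. The method has too few bits to describe any point near $y_0$.

*The instance.* Let $y_0$ have independent uniform entries $\pm\alpha/\sqrt m$. Divide its columns into $r$ groups of $q$. In each group, multiply one uniformly chosen column by $q$ and set the others to zero. Call the result $y_1$. This is Maurey's random sparsification, and it satisfies $\mathbb E[y_1\mid y_0]=y_0$ and $\|y_1\|^2=q\rho^2$.

Define

$$\tau_0(g)=\langle g,y_0\rangle+\frac{k\alpha}8\|g\|_{2,\infty},\qquad\tau_1(g)=\langle g,y_1\rangle+\Delta,$$

$$F(w)=\frac\lambda2\|w\|^2+\max_{\|g\|\le\Gamma}\Big\{\langle g,y\rangle-\max\{\tau_0(g),\tau_1(g)\}-\frac{\|g\|^2}{2L_0}\Big\}.\tag{15}$$

Let $F_0$ be the same function with $\tau_0$ in place of $\max\{\tau_0,\tau_1\}$. It does not depend on $y_1$, and the choice $g=0$ shows that $F_0\ge0$.

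The maximum in (15) is the conjugate of a $1/L_0$-strongly convex function. It is therefore convex and $L_0$-smooth, and its gradient is the unique maximizer $g$. Let $\Psi$ be the indicator of the ball of radius $G/(2\lambda)$, and let $f(\cdot,z)=F$. Since $L_0+\lambda\le145\lambda q\le L$, both (A1) and (A2) hold.

*The minimizer.* Put $\mu=(1/\lambda+1/L_0)^{-1}\le\lambda$, $y_*=(\mu/\lambda)y_1$ and $g_*=-\mu y_1$. Then $\|g_*\|\le\Gamma$, and $g_*=L_0(y_*-y_1)$ maximizes $\langle g,y_*\rangle-\tau_1(g)-\|g\|^2/(2L_0)$. Moreover,

$$\tau_0(g_*)=\mu\rho^2(q/8-1)\le\lambda q\rho^2/8\le\Delta-\mu q\rho^2=\tau_1(g_*).$$

Hence $g_*$ is the maximizer in (15) at $w_*=(y_*,0)$. Since $\lambda y_*+g_*=0$, we have $\nabla F(w_*)=0$. The point $w_*$ is feasible and has $r$ nonzero columns. Its value is

$$F(w_*)=\frac\mu2\|y_1\|^2-\Delta\le-\frac\Delta2.$$

*No reachable point is near $y_0$.* Fix the seed. Over all times and states, the method can query or return at most $3T2^M$ points.

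For a fixed $y$, Hoeffding's inequality shows that at least $mk/4$ entries satisfy $[y]_{ij}[y_0]_{ij}\le0$, except with probability $e^{-mk/8}$. In that case

$$\|y-y_0\|_{2,1}\ge\frac1{\sqrt m}\sum_{i,j}\big|[y-y_0]_{ij}\big|\ge\frac{k\alpha}4.\tag{16}$$

As $M\le mk/8$, we have $3T2^Me^{-mk/8}\le3Te^{-r/512}\le1/4$. So with probability at least $3/4$, (16) holds at every reachable point. Fix such a $y_0$.

The function $\tau_0$ is the support function of $\mathcal K=\{y:\|y-y_0\|_{2,1}\le k\alpha/8\}$. The maximizer $g$ in the definition of $F_0$ therefore has norm $\min\{\Gamma,L_0\operatorname{dist}(y,\mathcal K)\}$. By (16), $\operatorname{dist}(y,\mathcal K)\ge\rho/8$ at every reachable point. There $\|g\|=\Gamma$, and hence

$$\frac{k\alpha}{16}\|g\|_{2,\infty}\ge\frac{\rho\Gamma}{16}=\Delta.\tag{17}$$

*The method does not see $y_1$.* Run the method on $F_0$. Its queries and output form at most $3T$ points that do not depend on $y_1$. Let $g$ be the maximizer at one of them.

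The variable $\langle g,y_1\rangle$ has mean $\langle g,y_0\rangle$. It is a sum of $r$ independent terms, each of magnitude at most $q\alpha\|g\|_{2,\infty}$. By Hoeffding's inequality,

$$\langle g,y_1-y_0\rangle\le\frac{k\alpha}{16}\|g\|_{2,\infty}$$

except with probability $e^{-r/512}$. Together with (17), this gives $\tau_1(g)\le\tau_0(g)$. Then $g$ is also the maximizer in (15), so $F$ and $F_0$ have the same value and gradient at that point.

With probability at least $3/4$ this holds at all the points. The runs on $F$ and $F_0$ then coincide, and $F(\widetilde w)=F_0(\widetilde w)\ge0$.

Altogether, with probability at least $1/2$,

$$\varepsilon(\widetilde w)\ge\frac\Delta2=\frac{G^2}{2304\,\lambda q}.$$

Averaging over the seed and then fixing a worst pair $(y_0,y_1)$ proves the theorem. ∎
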